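\documentclass[11pt,a4paper]{article}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\E}{\mathrm{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Assessing True Energy Dissipation from\\ Its One-Dimensional Surrogate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intermittency of turbulent energy dissipation is usually measured through a surrogate, the squared derivative of one velocity component along a line. We determine what this measurement says about the true dissipation averaged over balls. The results concern moments of order $q>1$ and arbitrary homogeneous, isotropic, incompressible $C^1$ random fields, with scaling exponents defined uniformly in the viscosity. If the surrogate exponent is below $\min\{1,q-1\}$, then it equals the true exponent. On any range of orders where the surrogate exponents are finite, we describe all pairs of surrogate and true exponent functions that can occur. All true exponent functions compatible with a given surrogate one are realised by kinematic fields whose records along a line are asymptotically indistinguishable in total variation. With $m<q$ randomly placed parallel probes, the threshold becomes $(q-1)/\max\{1,q-m\}$. Finally, suppose that a surrogate exponent of some order $q>2$ is below one and that the dissipation converges in law, in each direction jointly. Then realised relative quadratic variation is consistent for the true relative energy dissipation, over all horizons, if and only if the limiting fine-scale anisotropy is constant in space.
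\end{abstract}

\tableofcontents

\section{Introduction}

Energy dissipation is a three-dimensional notion. It involves all components of the rate of strain, and the refined theory of \citet{Kol62} describes intermittency through the moments of its averages over small volumes.

A hot-wire anemometer sees much less. Under Taylor's frozen flow hypothesis, it records one velocity component along one straight line. In the analysis of such data, the dissipation is replaced by a \emph{surrogate}, the squared derivative of the record, and volumes are replaced by segments. Isotropy ensures that these substitutions preserve the mean. Whether they preserve the intermittency is known as the problem of \emph{surrogacy}.

The problem also underlies the statistical theory of volatility/intermittency. \citet{BNPS14} introduced realised relative quadratic variation and showed that, for a smooth record, it converges to the relative surrogate dissipation. They singled out the link with dissipation in three-dimensional fields as a matter for further study.

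Much of what is known about surrogacy is empirical. \citet{HOY96} reported substantial differences between true and surrogate dissipation in simulations, and their conclusions were disputed by \citet{SMS98}. \citet{CGS03} examined the effect on the intermittency exponent, and \citet{ISY15} found that line averages fluctuate more than volume averages. At a single point, isotropy gives exact relations between gradient moments \citep{WLFW26}, but these do not determine averages over segments or balls. For the latter, the usual justification is the rule that a linear cut lowers all dimensions by two \citep{Man74,MS91}. This rule comes from multiplicative cascades and from the theorems on projections and slices of measures \citep{Mat95,HK97,FO99}. Those results concern a scalar measure. A probe, however, sees a quantity that depends on its own direction, and at each point it is blind along a whole cone of directions. Moreover, ensemble moments include the exceptional lines that an almost-everywhere theorem discards.

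In this paper, we solve the surrogacy problem for the scaling exponents of orders $q>1$, without assuming any model for the flow. Suppose that the $q$-th moments of the true dissipation over balls and of the surrogate over segments, both of size $r$, grow like $r^{-K_B(q)}$ and $r^{-K_S(q)}$, uniformly in the viscosity. For homogeneous, isotropic, incompressible fields with $K_S$ finite, we prove that
\begin{equation}\label{intro}
K_B\le K_S\qquad\text{and}\qquad \min\{K_B,1\}=\min\{K_S,1\}.
\end{equation}
We also prove that nothing more holds, apart from convexity and the elementary bounds $0\le K_S(q)\le q-1$. A measured exponent below one is therefore correct, and this criterion refers to the record alone. Above one, the information can be absent from the record altogether, so that no other statistic recovers it. For the customary log-normal fit, the dividing order is $q\approx3.7$, whereas the rule for cascades suggests $q=10$. We then show how several probes extend the range, and we find a necessary and sufficient condition for relative surrogate dissipation to agree with relative true dissipation.

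Two classical ideas enter the proofs. One is the smoothing property of averages over lines, known for the X-ray transform \citep{Str81} and, in dual form, as velocity averaging \citep{GLPS88}. The other is the observation from stereology that sections of ellipsoids need not reveal their shape \citep{Wic26,CO76}.

Section \ref{sec:setup} sets up the notation. The comparison of surrogate and true moments is carried out in Section \ref{sec:one}, and Section \ref{sec:limits} shows that it is complete. Several probes are treated in Section \ref{sec:rake} and relative energy dissipation in Section \ref{sec:relative}. Section \ref{sec:application} applies the results to two standard models, and Section \ref{sec:conclusion} gives a summary. The appendices contain the construction of velocity fields from a given volatility (Appendix \ref{app:realise}) and an example concerning several probes (Appendix \ref{app:rake}).

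\section{Energy dissipation and its surrogate}\label{sec:setup}

\subsection{Probabilistic setup}

Let $u=\{u(x)\}_{x\in\R^3}$ be a random velocity field and let $\nu>0$ be the viscosity. We define
\begin{equation*}
\eps(x)=\frac{\nu}{2}\big|\nabla u(x)+\nabla u(x)^{\top}\big|^2,\qquad
F(x,v)=15\nu\,\big(v\cdot\nabla u(x)\,v\big)^2,\quad v\in\R^3.
\end{equation*}
Thus $\eps$ is the \emph{true dissipation}. A probe in the direction $e\in\Sp$ records $Y_t=e\cdot u(te)$, and the \emph{surrogate dissipation} is $15\nu (Y_t')^2=F(te,e)$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The sample paths of $u$ are continuously differentiable and divergence free. The law of $u$ is invariant under translations and under $u\mapsto Ou(O^\top\cdot)$ for all $O\in SO(3)$. Units are chosen so that $\E\{\eps(0)\}=1$.
\end{assumption}

\begin{example}\label{periodic}
Take any non-constant, periodic, divergence-free $C^1$ field, for instance a snapshot of a smooth Navier--Stokes solution. Apply a uniformly random translation and rotation. After normalisation, Assumption \ref{ass} holds, and expectations are averages over the position and direction of the probe. The results below thus apply also to individual flows.
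\end{example}

We write $\ud e$ for the uniform probability measure on $\Sp$. A symmetric trace-free matrix $D$ satisfies $\int(e\cdot De)^2\ud e=\frac2{15}|D|^2$ and $(e\cdot De)^2\le\frac23|D|^2$. Hence
\begin{equation}\label{basic}
\int_{\Sp}F(x,e)\,\ud e=\eps(x),\qquad 0\le F(x,e)\le5\eps(x),\quad e\in\Sp.
\end{equation}

\subsection{Coarse-grained moments and scaling exponents}

Let $\chi_r$ be the uniform probability density on the ball of \emph{diameter} $r$ centred at the origin. For a function $h$ on $\R^3$, put
\begin{equation*}
\cA_rh(x,e)=\frac1r\int_{-r/2}^{r/2}h(x+te)\,\ud t,\qquad
X_r(x,e)=\frac1r\int_{-r/2}^{r/2}F(x+te,e)\,\ud t.
\end{equation*}
For $q\ge1$, the \emph{ball}, \emph{line} and \emph{surrogate} moments are
\begin{equation*}
B_q(r)=\E\{(\chi_r*\eps)(0)^q\},\qquad L_q(r)=\E\{\cA_r\eps(0,e)^q\},\qquad S_q(r)=\E\{X_r(0,e)^q\}.
\end{equation*}
They do not depend on $e$. We shall also use $m$ parallel probes. Let $Z_1,\dots,Z_m$ be uniform on the centred disc of diameter $r$ in $e^\perp$, independent of each other and of $u$, and set
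\begin{equation*}
S_{q,m}(r)=\E\big\{X_r(Z_1,e)^{q-m+1}X_r(Z_2,e)\cdots X_r(Z_m,e)\big\},\quad q\ge m.
\end{equation*}
By homogeneity, $S_{q,1}=S_q$.

Fully developed turbulence is described by a sequence of fields $u^n$ with viscosities $\nu_n\to0$. For such a sequence we define
\begin{equation}\label{exponent}
K_B(q)=\limsup_{r\to0}\frac{\log\sup_nB^n_q(r)}{\log(1/r)}\in[0,\infty],
\end{equation}
and similarly $K_L$, $K_S$ and $K_{S,m}$. The number $K_B(2)$ is the \emph{intermittency exponent}. Note that the supremum over $n$ takes the dissipation range into account. The functions $K_B$ and $K_S$ vanish at $q=1$, and they are convex by H\"older's inequality.

Some elementary bounds will be useful. For $0<s\le r$,
\begin{equation}\label{elementary}
B_q(s)\le (r/s)^{3q}B_q(r),\qquad B_q(2r)\le C_qB_q(r),\qquad \lfloor r/s\rfloor\, s^qS_q(s)\le r^qS_q(r).
\end{equation}
They follow, respectively, from inclusion of balls, from covering a ball by smaller ones, and from the superadditivity of $x\mapsto x^q$. The last bound shows that either $K_S(q)\le q-1$ or $K_S(q)=\infty$.

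\section{Assessing intermittency with a single probe}\label{sec:one}

\subsection{Comparison of moments}

The comparison is governed by the function
\begin{equation*}
\kappa(q)=\min\{1,q-1\},\quad q>1.
\end{equation*}

\begin{theorem}\label{compare}
Under Assumption \ref{ass}, for any $q>1$ and $r>0$,
\begin{gather}
\tfrac23\sup_{j\ge0}\big(2^{-j(q-1)}B_q(2^{-j}r)\big)^{1/q}\le S_q(r)^{1/q}\le5L_q(r)^{1/q},\label{lower}\\
L_q(r)^{1/q}\le9\sum_{j\ge0}\big(2^{-j\kappa(q)}B_q(2^{-j}r)\big)^{1/q}.\label{upper}
\end{gather}
\end{theorem}

The upper bound rests on a version of the smoothing property mentioned in the introduction. We write $\varphi_\rho=\chi_\rho*\chi_\rho$.

\begin{lemma}\label{smoothing}
Let $1<p<\infty$ and $r,\rho>0$. For any $h\in L^p(\R^3)$,
\begin{equation}\label{tube}
\|\cA_r(h-\varphi_\rho*h)\|_{L^p(\R^3\times\Sp)}\le8\sum_{j\ge0}\Big(\frac{2^{-j}\rho}{r}\Big)^{\kappa(p)/p}\|\chi_{2^{-j}\rho}*h\|_{L^p(\R^3)}.
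\end{equation}
The same holds for a homogeneous random field $h$ with continuous sample paths, if integration over $x\in\R^3$ is replaced on both sides by expectation at $x=0$.
\end{lemma}

\begin{proof}
Let $\psi_s=\chi_{s/2}-\chi_s$ and consider the linear operator $h\mapsto\cA_r(\psi_s*h)$. Its norm is at most $2$ for $p=1$ and $p=\infty$. For $p=2$, note that $|\hat\psi_s(k)|\le\min\{2,\frac34s|k|\}$, so that $|\hat\psi_s(k)|^2\le\frac32s|k|$. Since $e\cdot k/|k|$ is uniform on $[-1,1]$,
\begin{equation*}
\int_{\Sp}\Big(\frac{\sin(rk\cdot e/2)}{rk\cdot e/2}\Big)^2\ud e\le\frac{\pi}{r|k|}.
\end{equation*}
By Plancherel's theorem, the norm for $p=2$ is at most $3(s/r)^{1/2}$. As $\kappa(p)/p=\min\{1/p,1-1/p\}$, the Riesz--Thorin theorem gives
\begin{equation}\label{onescale}
\|\cA_r(\psi_s*h)\|_p\le3(s/r)^{\kappa(p)/p}\|h\|_p.
\end{equation}
If $h$ is a homogeneous field, apply \eqref{onescale} to its restriction to $\{|x|\le N+r+s\}$. This restriction does not alter $\cA_r(\psi_s*h)$ on $\{|x|\le N\}$. Taking expectations of $p$-th powers, dividing by $N^3$ and letting $N\to\infty$, we obtain \eqref{onescale} for random fields.

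Now $\varphi_{s/2}-\varphi_s=\psi_s*(\chi_{s/2}+\chi_s)$. With $s_j=2^{-j}\rho$ we therefore have
\begin{equation*}
h-\varphi_\rho*h=\sum_{j\ge0}\psi_{s_j}*(\chi_{s_{j+1}}*h+\chi_{s_j}*h).
\end{equation*}
The series converges in $L^p(\R^3)$ in the first setting and locally uniformly in the second. Minkowski's inequality and \eqref{onescale} yield \eqref{tube}, because $3+3\cdot2^{\kappa(p)/p}\le3+3\sqrt2<8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{compare}]
Let $\overline X_r(e)$ be the average of $X_r(z,e)$ over the centred disc of diameter $r$ in $e^\perp$. This is the average of $F(\cdot,e)$ over a cylinder. The ball of diameter $r$ lies inside the cylinder and fills two thirds of it, so
\begin{equation*}
\overline X_r(e)\ge\tfrac23\big(\chi_r*F(\cdot,e)\big)(0).
\end{equation*}
The law of $\overline X_r(e)$ does not depend on $e$. Averaging over $e$ and using Jensen's inequality with \eqref{basic}, we get
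\begin{equation}\label{cylinder}
\E\{\overline X_r(e)^q\}\ge(\tfrac23)^qB_q(r).
\end{equation}
By homogeneity and Jensen's inequality again, $S_q(r)\ge\E\{\overline X_r(e)^q\}$. We apply this at the scale $2^{-j}r$ and use $S_q(r)\ge2^{-j(q-1)}S_q(2^{-j}r)$ from \eqref{elementary}. This proves the first inequality in \eqref{lower}, and the second follows from \eqref{basic}.

For \eqref{upper}, use Lemma \ref{smoothing} with $h=\eps$, $p=q$ and $\rho=r$. The remaining term $\cA_r(\varphi_r*\eps)$ is an average of translates of $\chi_r*\eps$, so its norm is at most $B_q(r)^{1/q}$.
\end{proof}

\subsection{Equality of the exponents}

The first part of the next result concerns a single field at a finite Reynolds number. With the choice $M=S_q$, its hypothesis involves only what the probe measures.

\begin{theorem}\label{equal}
Let $q>1$ and let Assumption \ref{ass} hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
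\item Let $M$ be any one of $B_q$, $L_q$, $S_q$. Suppose that $M(r)<\infty$ and that
\begin{equation*}
M(s)\le C_0(r/s)^{\gamma}M(r),\quad 0<s\le r,
\end{equation*}
for some $\gamma\in[0,\kappa(q))$. Then the ratios of $B_q(r)$, $L_q(r)$ and $S_q(r)$ to one another are bounded by a constant that depends only on $q$, $\gamma$ and $C_0$.
\item For any sequence of fields, $K_B(q)\le K_S(q)\le K_L(q)$. If one of these exponents is less than $\kappa(q)$, then all three are equal.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Denote the series in \eqref{upper} by $\Sigma$. By Theorem \ref{compare}, each of the three moments at scale $r$ lies between $c_qB_q(r)$ and $(45\Sigma)^q$, and the lower bound holds at all scales. For the terms of $\Sigma$ with $j\le J$ we use \eqref{elementary}. For the others we use $B_q\le M/c_q$ and the hypothesis. This gives
\begin{equation*}
\Sigma\le C_JB_q(r)^{1/q}+C\,2^{-J(\kappa(q)-\gamma)/q}M(r)^{1/q},
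\end{equation*}
where $C$ does not depend on $J$. In particular, $\Sigma<\infty$. Since $M(r)^{1/q}\le45\Sigma$, the last term is at most $\Sigma/2$ for a suitable $J=J(q,\gamma,C_0)$. Hence $\Sigma\le2C_JB_q(r)^{1/q}$.

(b) The inequalities follow from \eqref{lower}. If $K_B(q)<\gamma<\kappa(q)$, then $\sup_nB^n_q(s)\le s^{-\gamma}$ for all small $s$. Thus \eqref{upper} gives $\sup_nL^n_q(r)\le Cr^{-\gamma}$ for all small $r$.
\end{proof}

\section{The limits of a single probe}\label{sec:limits}

\subsection{The set of compatible exponents}

Fix $Q\in(1,\infty]$. Let $\cK$ be the set of convex functions $K$ on $[1,Q)$ such that $0\le K(q)\le q-1$. For $K\in\cK$, let
\begin{equation*}
\cK(K)=\big\{H\in\cK:\ H\le K\ \text{ and }\ \min\{H,1\}=\min\{K,1\}\big\}.
\end{equation*}
A random field is called \emph{finitely dependent} if its restrictions to sets more than a fixed distance apart are independent.

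\begin{theorem}\label{classification}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If a sequence of fields satisfies Assumption \ref{ass} and $K_S$ is finite on $[1,Q)$, then $K_S\in\cK$ and $K_B\in\cK(K_S)$.
\item Conversely, let $K\in\cK$, and let $(T_n)$ and $(d_n)$ be arbitrary positive sequences. There exist viscosities $\nu_n\to0$ and, for every $H\in\cK(K)$, smooth and finitely dependent fields $u^{H,n}$ satisfying Assumption \ref{ass}, such that
\begin{equation*}
K_S=K\quad\text{and}\quad K_B=H\qquad\text{on }[1,Q).
\end{equation*}
Moreover, for any two choices of $H$, the laws of the records
\begin{equation}\label{record}
\big\{\big(u^{H,n}(te),\nabla u^{H,n}(te)\big)\big\}_{0\le t\le T_n}
\end{equation}
are within $d_n$ of each other in total variation.
\end{enumerate}
\end{theorem}

Taking $T_n\to\infty$ and $d_n\to0$, we see that no test based on the record can separate two elements of $\cK(K)$ in these examples. This is so even if the probe measures the whole velocity gradient, continuously and without error.

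\begin{proof}[Proof of Theorem \ref{classification}(a)]
We saw in Section \ref{sec:setup} that $K_S\in\cK$ and that $K_B$ is convex and non-negative. By Theorem \ref{equal}, for each $q>1$ either $K_B(q)=K_S(q)$ or $\kappa(q)\le K_B(q)\le K_S(q)\le q-1$. In the latter case the two exponents coincide if $q\le2$, and both are at least one if $q>2$.
\end{proof}

For part (b), we first reduce the problem to scalar fields. By a \emph{volatility field} we mean a non-negative, measurable, homogeneous, isotropic and finitely dependent scalar field $\xi$, with mean one and finite moments of all orders, such that
\begin{equation}\label{jump}
\prob\{\xi(x)\ne\xi(0)\}\le C_\xi|x|,\quad x\in\R^3.
\end{equation}
If $M$ is $B_q$ or $S_{q,m}$, then $M[\xi]$ denotes the same moment with both $\eps$ and $F(\cdot,e)$ replaced by $\xi$. The following lemma is proved in Appendix \ref{app:realise}.

\begin{lemma}\label{realise}
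For each $n$, let $T_n,d_n>0$ and let $\Xi_n$ be a finite set of volatility fields whose restrictions to the line $\R e$ have the same law. There exist $\nu_n\to0$, $r_n\to0$ and, for each $\xi\in\Xi_n$, a smooth and finitely dependent velocity field satisfying Assumption \ref{ass} with viscosity $\nu_n$, such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the laws of the records \eqref{record} of any two of these fields, with the same $n$, are within $d_n$ in total variation;
\item $\eps(0)$ has finite moments of all orders, and if $1\le m\le q\le n$ and $M$ is $B_q$ or $S_{q,m}$, then
\begin{equation*}
|M(r)-M[\xi](r)|\le1\quad\text{for }r_n\le r\le1,\qquad M(r)\le\log(1/r)\quad\text{for }r<r_n.
\end{equation*}
\end{enumerate}
\end{lemma}

By (ii), an upper bound $Cr^{-\gamma}$ with $\gamma>0$, uniform in $n$, passes from the volatility fields to the velocity fields. So does, up to an additive constant, a lower bound that holds for each fixed $r$ and all large $n$.

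\subsection{Flat and round grains}\label{sec:grains}

A \emph{species} consists of an amplitude $A>0$, a volume fraction $v>0$ and a bounded random set $G$, the \emph{grain}, with rotation-invariant law. With it we associate a Poisson process of pairs $(y,G)$ with intensity $v|G|^{-1}\ud y\,\prob(\ud G)$. Given finitely many independent species with $\sum vA\le1$, let
\begin{equation}\label{shot}
\xi(x)=1-\sum_{\text{species}}vA+\sum_{\text{species}}\ \sum_{(y,G)}A\,\mathbf 1\{x\in y+G\}.
\end{equation}
Our grains will be ellipsoids with semi-axes in a compact subset of $(0,\infty)$, or rotations of a fixed finite union of boxes. The expected number of grains containing exactly one of $0$ and $x$ is then $O(|x|)$, and $\xi$ is a volatility field.

Let $W$ be the centred ball of diameter $r$, or the centred segment of length $r$ in the direction $e$. Write $f_W(y,G)$ for the fraction of $W$ covered by $y+G$, and $\xi_W$ for the average of $\xi$ over $W$. For $q>1$, the \emph{contribution} of a species is
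\begin{equation*}
I_W=vA^q\,\E\Big\{|G|^{-1}\int f_W(y,G)^q\,\ud y\Big\}.
\end{equation*}
We have
\begin{equation}\label{rosenthal}
\sum_{\text{species}}I_W\le\E\{\xi_W^q\}\le C_q\Big(1+\sum_{\text{species}}I_W\Big).
\end{equation}
The lower bound holds by superadditivity. For the upper bound, let $V$ be the Poisson sum in $\xi_W$, so that $\E\{V\}\le1$. Mecke's formula gives $\E\{V^q\}\le2^{q-1}(\sum I_W+\E\{V^{q-1}\})$, and Young's inequality absorbs the last term. Since $\int f_W(y,G)\,\ud y=|G|$, we also have
\begin{equation}\label{maxfraction}
I_W\le vA^q\,\E\big\{\sup\nolimits_yf_W(y,G)^{q-1}\big\}.
\end{equation}

Let $0<s\le R$, let $O$ be a uniformly random rotation, and put
\begin{equation*}
D=\mathrm{diag}(R^{-1},R^{-1},s^{-1})\,O,\qquad \varrho=|De|^{-1}\in[s,R].
\end{equation*}
The \emph{flat} grain is the ellipsoid $\{|Dx|\le1\}$, and the \emph{round} grain is the ball of random radius $\varrho$. A line cannot tell them apart.

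\begin{lemma}\label{chords}
The law of $\{\xi(te)\}_{t\in\R}$ does not change if, in any of the species, the flat grain is replaced by the round one, with $A$, $v$, $s$ and $R$ kept fixed.
\end{lemma}

\begin{proof}
Write $Dy=\tau De+z$ with $z\perp De$. The grain centred at $y$ meets the line if $|z|\le1$, and it does so in the interval $|t-\tau|\le\varrho(1-|z|^2)^{1/2}$. Also,
\begin{equation*}
|G|^{-1}\ud y=\frac{3}{4\pi}\det D\,\ud y=\frac{3}{4\pi\varrho}\,\ud\tau\,\ud z.
\end{equation*}
The intensity of the Poisson process of these intervals thus depends only on $v$ and the law of $\varrho$. The round grain corresponds to the matrix $\varrho^{-1}\mathrm{Id}$, which has the same value of $\varrho$.
\end{proof}

We may write $\varrho^{-2}=(1-U^2)R^{-2}+U^2s^{-2}$ with $U$ uniform on $[0,1]$. Hence $\varrho\le\min\{R,s/U\}$, and $\varrho\ge R/2$ when $U\le s/R$. It follows that
\begin{equation}\label{rho}
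\prob\{\varrho\ge R/2\}\ge\frac sR,\qquad \E\{\varrho^\gamma\}\le C_\gamma\Big(s^\gamma+\frac sRR^\gamma\Big)\quad\text{for }\gamma\ge0,\ \gamma\ne1.
\end{equation}
When $s=R$, the second bound is trivially true for $\gamma=1$ as well.

\begin{proof}[Proof of Theorem \ref{classification}(b)]
\emph{Step 1: affine minorants.} If $K\le1$ everywhere, or if $K(q)=q-1$ identically, then convexity gives $\cK(K)=\{K\}$. We call this the degenerate case. Otherwise $K(q)<q-1$ for all $q>1$, and there is a unique $q_*\in(2,Q)$ with $K(q_*)=1$. Let $a_*>0$ be the left derivative of $K$ at $q_*$. Every $H\in\cK(K)$ agrees with $K$ on $[1,q_*]$, and so
\begin{equation}\label{tangent}
H(q)\ge1+a_*(q-q_*),\quad q\in[1,Q).
\end{equation}

Enumerate the functions $\ell_j(q)=a_jq-c_j$, $j\ge1$, with rational coefficients, such that $a_j\ge0$ and $\ell_j\le K$ on $[1,Q)$. Any $H\in\cK(K)$ is convex and non-decreasing. Approximating its supporting lines from below, we find that
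\begin{equation}\label{envelope}
H(q)=\sup\{\ell_j(q):\ell_j\le H\},\quad 1<q<Q.
\end{equation}
Put $\theta_j=a_*/a_j$ if the case is non-degenerate and $a_j>a_*$, and $\theta_j=1$ otherwise. We claim that
\begin{equation}\label{flatline}
\ell_j^\flat:=1-\theta_j+\theta_j\ell_j\le H\qquad\text{for all $j$ and all }H\in\cK(K).
\end{equation}
This is clear in the degenerate case. If $\theta_j<1$, then $\ell_j^\flat$ has slope $a_*$ and $\ell_j^\flat(q_*)\le1$, so \eqref{tangent} applies. In the remaining case $\ell_j^\flat=\ell_j\le K=H$ on $[1,q_*]$. As $a_j\le a_*$, \eqref{tangent} extends this inequality beyond $q_*$.

\emph{Step 2: the species.} For $j,k\ge1$, let $\beta_{jk}=2^{-j-1}k^{-2}$ and define the species $(j,k)$ by
\begin{equation*}
R=2^{-k},\qquad s=R^{1/\theta_j},\qquad A=R^{-a_j},\qquad v=\beta_{jk}\,\frac Rs\,R^{c_j}.
\end{equation*}
Then
\begin{equation}\label{twoforms}
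vA^q=\beta_{jk}\,s^{-\ell_j^\flat(q)}=\beta_{jk}\,\frac Rs\,R^{-\ell_j(q)}.
\end{equation}
Since $\ell_j^\flat(1)\le0$, we have $\sum vA\le\sum\beta_{jk}<1$. Given $H\in\cK(K)$, let $\xi^{H,n}$ be the field \eqref{shot} formed from the species with $j,k\le n$. We use round grains if $\ell_j\le H$ on $[1,Q)$, and flat grains otherwise. For each $n$ only finitely many fields arise as $H$ varies. By Lemma \ref{chords}, they have the same law on the line $\R e$. Lemma \ref{realise} now provides the fields $u^{H,n}$ and the bound in total variation. It remains to compute the exponents from the moments of $\xi^{H,n}$. Fix $q\in(1,Q)$.

\emph{Step 3: upper bounds.} Let $0\le\gamma\le q-1$. A flat grain lies in a slab of thickness $2s$, so it covers a fraction at most $\min\{1,3s/r\}$ of a ball $W$. If $\gamma\ge\ell_j^\flat(q)$, then \eqref{maxfraction} and \eqref{twoforms} give
\begin{equation}\label{up1}
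I_W\le\beta_{jk}\,s^{-\ell_j^\flat(q)}(3s/r)^\gamma\le3^\gamma\beta_{jk}\,r^{-\gamma}.
\end{equation}
If the grain is round, or if $W$ is a segment, the covered fraction is at most $\min\{1,2\varrho/r\}$. Suppose that $\gamma\ge\max\{\ell_j(q),\ell_j^\flat(q)\}$ and that $\gamma\ne1$ or $s=R$. Then \eqref{maxfraction}, \eqref{rho} and \eqref{twoforms} give
\begin{equation}\label{up2}
I_W\le(2/r)^\gamma vA^q\,\E\{\varrho^\gamma\}\le C_\gamma'\beta_{jk}\,r^{-\gamma}\big(s^{\gamma-\ell_j^\flat(q)}+R^{\gamma-\ell_j(q)}\big)\le2C'_\gamma\beta_{jk}\,r^{-\gamma}.
\end{equation}
For segments we take $\gamma=K(q)$, and for balls $\gamma=H(q)$. The required inequalities hold by \eqref{flatline} and by our choice of the round species. The value $\gamma=1$ causes no difficulty. In the degenerate case $s=R$ always, and in the other case $\gamma<q-1$, so that $\gamma$ may be increased by an arbitrarily small amount. Summing \eqref{up1} and \eqref{up2} in \eqref{rosenthal}, we obtain $K_S(q)\le K(q)$ and $K_B(q)\le H(q)$.

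\emph{Step 4: lower bounds.} Fix $j$. For small $r$, choose $k$ so that $2r\le R<4r$. Suppose that $W$ is a segment or that the grain is round. If $\varrho\ge R/2$, then $W\subset\frac12G$, so $f_W(y,G)=1$ for all $y\in\frac12G$. By \eqref{rho} and \eqref{twoforms}, for $n\ge\max\{j,k\}$,
\begin{equation*}
\E\{(\xi_W^{H,n})^q\}\ge I_W\ge\frac18\,vA^q\,\frac sR=\frac18\,\beta_{jk}R^{-\ell_j(q)}\ge\frac{c_{j,q}\,r^{-\ell_j(q)}}{\log^2(1/r)}.
\end{equation*}
Thus $K_S(q)\ge\ell_j(q)$ for every $j$, and $K_B(q)\ge\ell_j(q)$ whenever $\ell_j\le H$. Applying \eqref{envelope} to $K$ and to $H$ completes the proof.
\end{proof}

\begin{remark}
The bounds in Step 4 hold at each small fixed $r$ for all large $n$. The exponents of these examples are therefore also obtained by letting first $n\to\infty$ and then $r\to0$. They are not produced by the supremum in \eqref{exponent}.
\end{remark}

\section{Assessing intermittency with several probes}\label{sec:rake}

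A single probe is misled on the rare occasions when it runs inside a thin sheet. Several probes are less likely to be misled at the same time. The product in $S_{q,m}$ exploits this, much as multipower variation suppresses the effect of jumps. Define
\begin{equation*}
\kappa_m(q)=\frac{q-1}{\max\{1,q-m\}},\quad q>m,
\end{equation*}
so that $\kappa_1=\kappa$.

\begin{theorem}\label{rake}
Let $m\ge1$ and consider a sequence of fields satisfying Assumption \ref{ass}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $K_{S,m}(m)=K_B(m)$. For $q>m$ we have $K_B(q)\le K_{S,m}(q)$, with equality if either side is less than $\kappa_m(q)$.
\item If $q>m+1$ and $\kappa_m(q)<\gamma\le q-1$, then there is such a sequence with $K_B(q)=\gamma<K_{S,m}(q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix \ref{app:rake}. For (a), put $p=q-m+1$. Conditioning on $u$, we get
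\begin{equation*}
S_{q,m}(r)=\E\{X_r(Z_1,e)^p\,\overline X_r(e)^{m-1}\}\ge\E\{\overline X_r(e)^q\}\ge(\tfrac23)^qB_q(r)
\end{equation*}
by Jensen's inequality and \eqref{cylinder}.

For the upper bound, let $h=\eps\mathbf 1_{\{|x|\le r\}}$ and $V=r^{-3}\|h\|_1$. All probe segments lie in $\{|x|\le r\}$. Hence $\overline X_r(e)\le CV$, and $\E\{V^q\}\le CB_q(r)$ by \eqref{elementary}. This settles the case $q=m$.

Let $q>m$. For $z$ in the disc and $|\tau|\le r/2$, we have $X_r(z,e)\le10\,\cA_{2r}h(z+\tau e,e)$. We average the $p$-th power over $z$, $\tau$ and, by isotropy, over $e$, and we apply \eqref{tube} to each sample path. This gives
\begin{equation}\label{rake1}
S_{q,m}(r)\le C\,\E\Big\{V^{m-1}r^{-3}\Big(\sum_{j\ge0}2^{-j\kappa(p)/p}\|\chi_{2^{-j}r}*h\|_p\Big)^p\Big\}.
\end{equation}
Set $\alpha=(q-m)/(q-1)$, so that $p=(1-\alpha)+\alpha q$ and $m-\alpha=q(1-\alpha)$. For $s\le r$, H\"older's inequality in space yields
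\begin{equation*}
V^{m-1}r^{-3}\|\chi_s*h\|_p^p\le V^{q(1-\alpha)}\big(r^{-3}\|\chi_s*h\|_q^q\big)^\alpha.
\end{equation*}
The function $\chi_s*h$ vanishes outside $\{|x|\le2r\}$ and is at most $\chi_s*\eps$. By H\"older's inequality, the right-hand side thus has expectation at most $CB_q(r)^{1-\alpha}B_q(s)^\alpha$. Applying Minkowski's inequality in \eqref{rake1}, we arrive at
\begin{equation*}
S_{q,m}(r)^{1/p}\le C\sum_{j\ge0}\big(2^{-j\kappa(p)}B_q(r)^{1-\alpha}B_q(2^{-j}r)^\alpha\big)^{1/p},
\end{equation*}
where $C$ depends only on $q$ and $m$. If $K_B(q)<\gamma<\kappa(p)/\alpha=\kappa_m(q)$, then $\sup_nS^n_{q,m}(r)\le Cr^{-\gamma}$ for small $r$, as required.
\end{proof}

\begin{remark}
With $m=\lceil q\rceil-1$ probes, the condition becomes $K_B(q)<q-1$. The range familiar from multiplicative cascades is then valid for all fields satisfying Assumption \ref{ass}.
\end{remark}

\section{Relative energy dissipation}\label{sec:relative}

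We now turn from moments to the individual record. Let
\begin{equation*}
F^+_t=\int_0^tF(se,e)\,\ud s,\qquad\eps^+_t=\int_0^t\eps(se)\,\ud s.
\end{equation*}
As the lag tends to zero, the realised relative quadratic variation of $Y$ converges to $F_t^+/F_T^+$ \citep[Section 3.2]{BNPS14}. We ask when this ratio estimates $\eps^+_t/\eps^+_T$, with the convention $0/0=0$. Let $F_t^{+,\rho}$ and $\eps_t^{+,\rho}$ be the same integrals with the integrands first convolved with $\varphi_\rho$. Thus $\eps_t^{+,\rho}$ is a weighted volume integral of the true dissipation over a tube of radius $\rho$.

Each $F(x,\cdot)$ belongs to the finite-dimensional space of quartic forms on $\R^3$. By \eqref{basic}, the form-valued random measures $F^n(x,\cdot)\,\ud x$ are tight in the vague topology. Any limit in law is homogeneous and isotropic, and it can be written as $w(x,\cdot)\,\mathcal E(\ud x)$. Here $\mathcal E$ is the limit of $\eps^n(x)\,\ud x$, and
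\begin{equation*}
\int_{\Sp}w(x,e)\,\ud e=1,\qquad 0\le w(x,e)\le5,\quad e\in\Sp.
\end{equation*}
We call $w$ the \emph{fine-scale anisotropy}. It tells how the dissipation near $x$ is distributed over directions.

\begin{theorem}\label{relative}
Consider a sequence of fields satisfying Assumption \ref{ass}, and suppose that $K_S(q)<\gamma<1$ for some $q>2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For any $T>0$ there is a constant $C$ such that, for all $n$, all $t\le T$ and all small $\rho$,
\begin{equation*}
\E\{|\eps_t^+-\eps_t^{+,\rho}|^q\}+\E\{|F_t^+-F_t^{+,\rho}|^q\}\le C\rho^{1-\gamma}.
\end{equation*}
\item Suppose also that $F^n(x,\cdot)\,\ud x$ converges in law to $w(x,\cdot)\,\mathcal E(\ud x)$. Then
\begin{equation}\label{consistent}
\prob\bigg\{\bigg|\frac{F^+_t}{F^+_T}-\frac{\eps^+_t}{\eps^+_T}\bigg|>a,\ \eps_T^+>a\bigg\}\xrightarrow[n\to\infty]{}0\quad\text{for all }a>0\text{ and }0<t<T
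\end{equation}
if and only if, almost surely, the form $w(x,\cdot)$ is the same for $\mathcal E$-almost all $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem \ref{equal}, $\sup_nB_q^n(s)\le s^{-\gamma}$ for small $s$. Apply Lemma \ref{smoothing} with $r=t$ to $\eps$ and to each coefficient of the form $F(x,\cdot)$. These coefficients are homogeneous fields bounded by $C\eps(x)$. We obtain the claim after averaging over $e$, and by isotropy the expectations do not depend on $e$. In particular, $\eps_T^+$ is bounded in $L^q$, uniformly in $n$.

(b) \emph{Sufficiency.} Let $w$ be the common form, with $w(v)=|v|^4$ if $\mathcal E=0$. A non-zero form vanishes only on a null set of directions, so isotropy gives $w(e)>0$ almost surely. The vectors $(F_t^+,F_T^+,\eps_t^+,\eps_T^+)$ are tight. Let $V$ be a limit in law along a subsequence.

The mollified vectors consist of integrals of continuous functions with compact support. They therefore converge in law, to a vector $V^\rho$ that lies in the closed set
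\begin{equation*}
\Gamma_b=\{(cx,cy,x,y):b\le c\le5,\ x,y\ge0\}
\end{equation*}
with probability at least $\prob\{w(e)\ge b\}$. By (a), $V^\rho\to V$ in law as $\rho\to0$, so the same bound holds for $V$. Hence $V\in\bigcup_{b>0}\Gamma_b$ almost surely. This union is disjoint from the closure of the set of vectors described by the event in \eqref{consistent}. The portmanteau theorem now gives \eqref{consistent}.

\emph{Necessity.} The quantity $|F_t^+\eps_T^+-\eps_t^+F_T^+|$ is at most $5(\eps_T^+)^2$ times the absolute difference of the two ratios in \eqref{consistent}, and that difference is at most one. So it tends to zero in probability for all $t,T\ge0$. Consequently,
\begin{equation}\label{linepair}
\iint g(s,s')\big[F(se,e)\eps(s'e)-\eps(se)F(s'e,e)\big]\ud s\,\ud s'\xrightarrow[n\to\infty]{}0
\end{equation}
in probability when $g$ is the indicator of a rectangle in $[0,\infty)^2$. The integral of the absolute value of the bracket over $[0,T]^2$ is at most $10(\eps_T^+)^2$, which is bounded in $L^{q/2}$ with $q/2>1$. By uniform approximation, \eqref{linepair} holds in $L^1$ for every $g\in C_c(\R^2)$. Here we have used homogeneity, which together with isotropy also gives the same conclusion on every line.

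For $g\in C_c(\R^6)$, let
\begin{equation*}
J_n(g)=\iint g(x,y)\big[F(x,x-y)\eps(y)-\eps(x)F(y,x-y)\big]\ud x\,\ud y.
\end{equation*}
Substitute $x=z+se$ and $y=z+s'e$ with $z\in e^\perp$, so that $\ud x\,\ud y$ becomes $2\pi(s-s')^2\,\ud s\,\ud s'\,\ud z\,\ud e$. Then $J_n(g)$ is an integral of expressions of the form \eqref{linepair} over a set of lines of finite measure. Their $L^1$ norms are uniformly bounded, so $\E\{|J_n(g)|\}\to0$ by dominated convergence. On the other hand, $J_n(g)$ is a vaguely continuous function of the measure $F^n(x,\cdot)\,\ud x$. Using a countable determining family of functions $g$, we conclude that, almost surely,
\begin{equation}\label{rigid}
w(x,x-y)=w(y,x-y)\quad\text{for $\mathcal E\otimes\mathcal E$-almost all }(x,y).
\end{equation}

Next, on the event $\{\mathcal E\ne0\}$, every non-empty open cone has infinite mass almost surely. Indeed, by the mean ergodic theorem, the mass per unit volume of a ball converges in $L^1$, as the radius grows, to the conditional intensity of $\mathcal E$ given the invariant $\sigma$-field. By homogeneity this holds for any choice of centres. The limit is positive on $\{\mathcal E\ne0\}$, and an open cone contains arbitrarily large balls. It suffices to consider countably many cones.

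Finally, let $x$ and $x'$ be points for which \eqref{rigid} holds for $\mathcal E$-almost all $y$. The forms $w(y,\cdot)$ are even and uniformly Lipschitz on $\Sp$. Comparing both $w(x,\cdot)$ and $w(x',\cdot)$ with $w(y,\cdot)$, we get
\begin{equation*}
\big|w(x,y/|y|)-w(x',y/|y|)\big|\le C(|x|+|x'|)/|y|
\end{equation*}
for $\mathcal E$-almost all distant $y$. Letting $y\to\infty$ in arbitrarily narrow cones gives $w(x,\cdot)=w(x',\cdot)$.
\end{proof}

The fine scales need not be isotropic in each realisation, since a constant anisotropy cancels in the ratio. Conversely, isotropy of the law is not enough.

\begin{example}
Randomise the fields
\begin{equation*}
u^n(x)=(\cos x_3\sin nx_2,\ \sin x_3\sin nx_3,\ 0)
\end{equation*}
as in Example \ref{periodic}, with $\nu_n\sim2n^{-2}$. The dissipation is uniformly bounded, so all exponents vanish. The limit $\mathcal E$ is Lebesgue measure, while in the original coordinates
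\begin{equation*}
w(x,v)=15v_2^2(v_1^2\cos^2x_3+v_3^2\sin^2x_3).
\end{equation*}
Thus \eqref{consistent} fails. The probe reports varying dissipation in a flow whose limiting dissipation is uniform.
\end{example}

\section{Application to two models of intermittency}\label{sec:application}

Suppose first that the surrogate exponents follow the log-normal law $K_S(q)=\mu q(q-1)/2$ for $1\le q<2/\mu$. We take the commonly reported value $\mu=0.2$ \citep[see][]{RC26}. Then $K_S(q_*)=1$ at $q_*=(1+\sqrt{41})/2\approx3.70$. Up to this order the true exponents equal the measured ones, and in particular the true intermittency exponent is $\mu$. For higher orders, Theorem \ref{classification} shows that the possible values of $K_B(q)$ fill the interval between the tangent \eqref{tangent} and $K_S(q)$:
\begin{center}
\begin{tabular}{c|ccccc}
$q$ & $2$ & $3$ & $4$ & $6$ & $8$\\ \hline
$K_S(q)$ & $0.20$ & $0.60$ & $1.20$ & $3.00$ & $5.60$\\
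$K_B(q)$ & $0.20$ & $0.60$ & $[1.19,1.20]$ & $[2.47,3.00]$ & $[3.75,5.60]$
\end{tabular}
\end{center}
If the same exponents were measured with two or three probes, Theorem \ref{rake} would confirm them for $q<1+\sqrt{11}\approx4.32$ and $q<5$, respectively.

Suppose, instead, that the surrogate exponents follow the law of \citet{SL94}, $K_S(q)=\frac23q-2+2(\frac23)^q$ for $q\ge1$. When $K_B(q)$ approaches a line $aq-c$ at high orders, $c$ is usually read as the codimension of the most intense structures. The value $c=2$ then indicates filaments. Here $q_*\approx3.88$, and the smallest element of $\cK(K_S)$ is approximately $0.498q-0.93$ for $q\ge q_*$. By Theorem \ref{classification}, records with exactly the She--L\'ev\^eque exponents can thus come from fields with $c=2$ or, indistinguishably, from fields with $c\approx0.93$.

\section{Conclusion}\label{sec:conclusion}

For homogeneous, isotropic, incompressible fields and orders $q>1$, we have determined what finite surrogate exponents imply about the true ones. The answer is \eqref{intro} together with convexity, and the remaining ambiguity cannot in general be removed by any analysis of a single record. Additional probes extend the reliable range. Under the hypotheses of Theorem \ref{relative}, relative surrogate dissipation measures relative true dissipation precisely when the fine-scale anisotropy does not vary in space.

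Some limitations should be kept in mind. We have identified a probe with a straight line, and we have not treated orders $q<1$. For $m\ge2$, the sharpness in Theorem \ref{rake} concerns the statistic $S_{q,m}$ and not all statistics of $m$ records. The positive results apply to smooth Navier--Stokes flows satisfying Assumption \ref{ass}, but the counterexamples are kinematic. Whether the dynamics excludes them is open. They show that any justification of surrogacy beyond the exponent one must use more than homogeneity, isotropy and incompressibility.

\appendix

\section{Velocity fields with prescribed volatility}\label{app:realise}

We prove Lemma \ref{realise} with a moving average of small, sparse eddies whose amplitudes are modulated by $\sqrt\xi$. Random eddy models have a long history; see, e.g., \citet{FGHR08}.

\begin{proof}[Proof of Lemma \ref{realise}]
Let $g$ be a smooth divergence-free vector field, compactly supported in the open unit ball, with $\frac12\int|\nabla g+\nabla g^\top|^2\ud x=1$. From a homogeneous Poisson process, delete every point that has a neighbour within distance $2$. The resulting process $\mathcal P$ is homogeneous, isotropic and finitely dependent, and its intensity $\lambda$ can be made arbitrarily small. Attach independent uniform rotations $O_y$ to its points, and take all of this independent of $\xi$. For $0<\eta\le1$, put $\nu=\eta^{4/3}$ and
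\begin{equation}\label{eddies}
u(x)=\frac{\eta}{\sqrt{\nu\lambda}}\sum_{y\in\mathcal P}\sqrt{\xi(\eta y)}\;O_y\,g\big(O_y^\top(x/\eta-y)\big).
\end{equation}
The terms have disjoint supports. The field is smooth and finitely dependent, and it satisfies Assumption \ref{ass}.

Let $\Pi$ be the orthogonal projection onto $\R e$, and let $\tilde u$ be \eqref{eddies} with $\xi(\eta y)$ replaced by $\xi(\eta\Pi y)$. The law of $\tilde u$ is the same for all $\xi\in\Xi_n$. The fields $u$ and $\tilde u$ agree near the segment $[0,T_n]e$, unless $\xi(\eta y)\ne\xi(\eta\Pi y)$ for some point $\eta y$ within distance $\eta$ of it. By \eqref{jump}, the expected number of such points is at most
\begin{equation*}
\lambda\eta^{-3}\cdot\pi\eta^2(T_n+2)\cdot C_\xi\eta=\pi\lambda C_\xi(T_n+2).
\end{equation*}
We fix $\lambda=\lambda_n$ so that this is at most $d_n/2$ for all $\xi\in\Xi_n$. Then (i) holds for every $\eta$.

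Let $F^0$ and $\eps^0$ correspond to $\xi\equiv1$ and $\eta=1$. The fields $F^0(\cdot,e)$ and $\eps^0$ have mean one, are bounded by $C/\lambda_n$, and are finitely dependent. We have $F(x,e)=\xi(x')F^0(x/\eta,e)$, and likewise for $\eps$. Here $x'$ is the centre of the eddy covering $x$, if there is one, and $x'=x$ otherwise. In particular, all moments of $\eps(0)$ are bounded uniformly in $\eta$. For $q\le n$ we have $M(r)\le5^n\E\{\eps(0)^n\}$. We can therefore fix $r_n\le1/n$, independent of $\eta$, so that $M(r)\le\log(1/r)$ for $r<r_n$.

It remains to choose $\eta$. The point $x'$ is independent of $\xi$, and $|x'-x|\le\eta$. So \eqref{jump} shows that $F(x,e)-\xi(x)F^0(x/\eta,e)\to0$ in every $L^p$ with $p<\infty$, uniformly in $x$, as $\eta\to0$. By finite dependence, the average of $\xi(x)(F^0(x/\eta,e)-1)$ over a segment of length $r$ has second moment $O(\eta/r)$. This average is also bounded in every $L^p$, so it tends to zero in every $L^p$, uniformly in $r\in[r_n,1]$. The same reasoning applies to ball averages of $\eps$. Hence $M(r)\to M[\xi](r)$ uniformly in $r\in[r_n,1]$, $1\le m\le q\le n$ and $\xi\in\Xi_n$. A sufficiently small $\eta_n\le1/n$ gives (ii).
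\end{proof}

\section{Sharpness of the threshold for several probes}\label{app:rake}

\begin{proof}[Proof of Theorem \ref{rake}(b)]
Put $a=\gamma/(q-1)$, so that $0<a\le1$ and $a(q-m)>1$. For $k\ge1$, let $R=2^{-k}$, $s=R^2$ and $N=\lceil R^{a-1}\rceil\le R^{-1}$. In the notation of Section \ref{sec:grains}, the grain $G$ of the $k$-th species is a uniformly random rotation of the stack of plates
\begin{equation*}
[0,R]^2\times\bigcup_{i=0}^{N-1}\big[iR/N,\ iR/N+s\big].
\end{equation*}
The stack fills a fraction $f=NR\in[R^a,2R^a]$ of its cube. We take $A=s^{-a}$ and $v=\beta_ks^a$ with $\beta_k=k^{-2}/2$, so that $vA^q=\beta_ks^{-\gamma}$. Let $\xi^n$ consist of the species with $k\le n$, and apply Lemma \ref{realise} with $\Xi_n=\{\xi^n\}$.

The fraction of a ball of diameter $r$ that a grain can cover is at most
\begin{equation*}
C\big(\min\{1,s/r\}+f\min\{1,R/r\}\big)\le C'(s/r)^a.
\end{equation*}
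By \eqref{maxfraction}, $I_W\le C\beta_kr^{-\gamma}$. For $r=s/2$ we also have $I_W\ge\beta_ks^{-\gamma}/8$. Hence $K_B(q)=\gamma$ by \eqref{rosenthal}.

Now take $r=R/2$. With probability $s/R$, the normal of the plates has a component at most $s/R$ in absolute value along $e$. Fix such an orientation. Let $P(y)$ be the probability that the probe segment through $Z_1$ lies entirely in $y+G$. Then $\int P(y)\,\ud y\ge|G|/8$, and $P$ vanishes outside a set of volume $CR^3$. By Jensen's inequality, $\int P(y)^m\ud y\ge c|G|f^{m-1}$. Keeping only the terms in which all $m$ probes lie in the same grain, we find for $n\ge k$ that
\begin{equation*}
S_{q,m}[\xi^n](R/2)\ge c\,vA^q\,\frac sR\,f^{m-1}\ge c\,\beta_kR^{-2\gamma+1+a(m-1)}.
\end{equation*}
Therefore $K_{S,m}(q)\ge\gamma+a(q-m)-1>\gamma$.
\end{proof}

\end{document}
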